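# Optimal Learning Times for Agents with Adaptive Preferences

Claude

*Autonomous unpublished manuscript*

## Abstract

In the recommendation model of Agarwal and Brown, an Agent repeatedly selects from menus of $k$ out of $n$ items, with preferences that depend on the histogram of their past selections. We ask how many rounds a Recommender needs to learn this dependence. Moving the histogram takes time exponential in the distance travelled, while keeping it nearly still forces the Recommender to extrapolate from noisy data.

We resolve this tradeoff for preference scores given by polynomials of degree $d$. For all $n$ and $d$, learning to accuracy $\epsilon$ takes
$$\epsilon^{-2}\exp\Theta\big(d+d^{\,2-1/(n-1)}\log(1+n/d)\big)$$
rounds. For $d\le\sqrt n$ this is $\epsilon^{-2}n^{\Theta(d^2)}$, although the model has only $n^{\Theta(d)}$ parameters. If $n$ is fixed and accuracy is needed only at diversified histograms, the time is $\epsilon^{-2}\exp\Theta(d^{(n-2)/(n-1)})$. We also identify a smoothness threshold above which classes that are not locally learnable can be learned at diversified histograms in $\epsilon^{-2-o(1)}$ rounds. Below it, no polynomial in $1/\epsilon$ suffices.

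## 1 Introduction

Imagine a platform that has served one visitor for a long time and wants to predict how their tastes would respond to a different mix of content. The platform cannot rewind the visitor. Each experiment becomes part of the history that shapes the next one, and a long history is hard to change.

Agarwal and Brown [1] model this with a *memory vector*, the normalized histogram of all items the Agent has chosen. An unknown *preference model* maps this vector to item scores. Their Recommender first estimates the model and then minimizes regret. The estimate comes from *local learning*, which measures scores in a small ball and extrapolates. To justify this approach, they show that visiting many well-separated memory vectors takes exponential time.

That lower bound concerns a prescribed set of queries. It does not say which queries a given class requires, and it leaves out the cost of noise. We therefore ask: **how many rounds does the best possible Recommender need to learn a preference model?**

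### 1.1 Our Results

We fix the menu size $k$ and the minimum score $\lambda$, and obtain bounds that match up to constants in the exponent.

| Preference models | Accuracy required on | Rounds |
|---|---|---|
| degree $d$, any $n$ and $d$ | the simplex | $\epsilon^{-2}\exp\Theta\big(d+d^{2-1/(n-1)}\log(1+n/d)\big)$ |
| degree $d\le\sqrt n$ | the simplex | $\epsilon^{-2}n^{\Theta(d^2)}$ |
| degree $d$, $n$ fixed | a diversified region | $\epsilon^{-2}\exp\Theta\big(d^{(n-2)/(n-1)}\big)$ |

A Recommender able to set the memory vector at will would need only $\epsilon^{-2}n^{O(d)}$ rounds. Uniform memory thus has a cost that is superpolynomial in the number of parameters.

The best strategy depends on the regime. When $d$ is at most exponential in $n$, it is optimal to stay in one small neighborhood. When $n$ is fixed and $d$ grows, local learning needs accuracy $e^{-\Omega(d)}$, whereas a tour of many small Cantor-like clusters learns the diversified region in subexponential time.

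### 1.2 Summary of Contributions

1. We prove lower bounds for all adaptive, randomized Recommenders. They hold already for the normalized polynomial class of [1].
2. We construct short tours on which polynomials can be recovered with controlled error amplification. These give a matching algorithm for all polynomial models, with no normalization or multilinearity assumption.
3. For models that degree-$d$ polynomials approximate to error $\exp(-d^\gamma)$, we show that $\gamma=(n-2)/(n-1)$ is the threshold for learning the diversified region in $\mathrm{poly}(1/\epsilon)$ rounds.

### 1.3 Related Work

The closest work is [1]. Its learning stage uses $\tilde O(\epsilon^{-3})$ rounds for normalized polynomials, with unspecified dependence on $n$ and $d$. For multilinear polynomials its parameter choices amount to $\tilde O(\epsilon^{-6})\,n^{O(d^2)}$ rounds. Later work minimizes regret by tracking only the current scores [2], or treats the problem as nonlinear control [3]. These papers do not determine the time needed to learn the model.

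Our geometric problem is a form of mobile sampling. Gröchenig, Romero, Unnikrishnan and Vetterli [4] show that sampling paths for bandlimited fields can be arbitrarily sparse unless the stability constants are prescribed. Ehler and Gröchenig [5] show that curves which integrate degree-$d$ polynomials exactly on the $m$-sphere have length $\Omega(d^{m-1})$. Here length is traded against the *logarithm* of the stability constant, which leads to much shorter paths.

Several ingredients are borrowed. Products of thin Cantor sets are known to control polynomials up to a factor exponential in the degree; see Brudnyi and Yomdin [6, §2.4]. We need a finite version with explicit dependence on dimension, which we derive by Newton interpolation on lower sets [7]. Counting dimensions to force high-order vanishing is the classical auxiliary polynomial method. Our steering rule is the `MoveTo` rule of [1] with added exploration, analyzed by Blackwell's argument [8].

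### 1.4 Organization

Section 2 defines the problem and states the lower bounds. Section 3 constructs the tours used by the algorithm of Section 4. We explain the ideas alongside the statements and give complete proofs in the appendix.

## 2 Model and Preliminaries

Fix $k\ge2$ and $\lambda\in(0,1)$. As in [1], assume $\lambda\ge k^2/n$. Write $m=n-1$ and $\kappa=\lambda/k$, so that $m\ge4$ and $1/n\le\kappa/2$. Let $\Delta$ be the simplex over $[n]$ and $u$ its center. Interiors are relative to the affine hull of $\Delta$. We write $\|g\|_\Omega=\sup_\Omega|g|$ and $\|g\|=\|g\|_\Delta$.

**Definition 1 (Preference Models).** A preference model is a map $M:\Delta\to[\lambda,1]^n$. Its *relative scores* are $R_i(v)=M_i(v)/M_1(v)$.

### 2.1 Learning from Menu Choices

Let $v_t$ be the normalized histogram of the first $t$ selections. In round $t+1$:

- The Recommender shows a menu $K\subset[n]$ of size $k$.
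- The Agent selects $i\in K$ with probability $M_i(v_t)/\sum_{j\in K}M_j(v_t)$. In the first round the selection is uniform.
- The Recommender observes the selection $i_{t+1}$.

Each displayed item is selected with probability at least $\kappa$.

**Definition 2 (Learning Time).** For a class $\mathcal M$ and a region $\Omega\subseteq\Delta$, let $T^*(\mathcal M,\Omega,\epsilon)$ be the least number of rounds after which some algorithm outputs $\hat R$ satisfying $\max_i\|\hat R_i-R_i\|_\Omega\le\epsilon$ with probability at least $2/3$, for every $M\in\mathcal M$.

This error agrees with the Euclidean error on normalized scores in [1] up to factors polynomial in $n$. We assume $\epsilon\le(1-\lambda)/200$ throughout. The notation $T^*=\epsilon^{-2}\exp\Theta(X)$ means $c\epsilon^{-2}e^{cX}\le T^*\le\epsilon^{-2}e^{CX}$. Constants depend only on $k$ and $\lambda$ unless stated otherwise.

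**Definition 3 (Diversified Regions).** Let $\rho=\kappa/4$ and $D=(1-\rho)u+\rho\Delta$. A *diversified region* is a subset of $D$ with nonempty interior.

The entropy constraint sets $H_c$ of [1] are examples when $c$ is slightly below $\log n$. All coordinates of points in $D$ lie in $[7/(8n),\,3\kappa/4]$.

### 2.2 Polynomial Preference Models

Let $\mathcal P_d$ be the space of polynomials on $\Delta$ of degree at most $d$. Its dimension is $N_d=\binom{m+d}{d}$. Let $\mathcal M_d$ be the class of preference models whose scores lie in $\mathcal P_d$. For $d\ge1$ define
$$L(d)=d\log(1+m/d),\qquad \Phi=\Phi(d)=d^{1-1/m}L(d).$$
The function $L$ is increasing, and
$$\max\{\log n,\ \tfrac12\min(d,m)\}\le L(d)\le m.\tag{1}$$
We also have $n,d\le e^{\Phi}$ and $\Phi(2d)\le4\Phi(d)$.

For a function $g$ with $\|g\|\le64\epsilon$, define the preference model
$$M^g=\tfrac{1+\lambda}{2}\,(1,\ 1+g,\ 1-g,\ 1,\dots,1).$$
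Its scores have constant sum, and $R_2=1+g$. Our hard class is
$$\mathcal H_{d,\epsilon}=\{M^g: g\in\mathcal P_d,\ \|g\|\le32\epsilon\}\subset\mathcal M_d.$$

### 2.3 Limits Imposed by Uniform Memory

**Theorem 1 (Learning Lower Bounds).**

(a) For an absolute constant $c>0$, we have $T^*(\mathcal H_{d,\epsilon},\Delta,\epsilon)\ge c\,\epsilon^{-2}e^{c(\Phi+d)}$.

(b) If $\Omega$ has nonempty interior, then $T^*(\mathcal H_{d,\epsilon},\Omega,\epsilon)\ge c\,\epsilon^{-2}\exp(c\,d^{1-1/m})$ for some $c=c(n,\Omega)>0$.

The first $c\epsilon^{-2}$ rounds reveal little about a perturbation of size $O(\epsilon)$. Afterwards the memory vector can trace only a short path. We measure its length in the metric $\operatorname{arc}(x,x')$, the angle between the unit vectors $\sqrt x$ and $\sqrt{x'}$, with square roots taken coordinatewise.

**Lemma 1.** For every sequence of selections and $1\le s\le T$,
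$$\sum_{t=s}^{T-1}\operatorname{arc}(v_t,v_{t+1})\le2\sqrt n\,\big(1+\log(T/s)\big).$$

**Lemma 2.** There are absolute constants $c_1\in(0,1)$ and $C_1$ with the following property. Suppose $\Phi\ge C_1$ and $x_1,\dots,x_S\in\Delta$ satisfy $\sum_a\operatorname{arc}(x_a,x_{a+1})\le2\sqrt n(1+\Phi)$. Then some subspace $V\subseteq\mathcal P_d$ of dimension at least $N_d/2$ satisfies
$$|g(x_a)|\le e^{-c_1\Phi}\|g\|\qquad\text{for all }g\in V\text{ and all }a.$$

The hidden subspace depends on the realized path, so it does not supply a fixed pair of indistinguishable models. Instead, we use a volume argument that perturbs the model in different directions for different transcripts. The proofs are in Appendix A.

## 3 Norming Sets with Short Tours

The Recommender needs points that can be visited quickly and whose values control every polynomial in $\mathcal P_d$. The building block is a finite piece of a product of Cantor sets.

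**Lemma 3.** Let $j\ge1$ and $B=\min(N_j,2^m)$. There is a set $Z_j\subset[0,1]^m$ of $N_j\le B^j$ points, containing $0$, with a spanning tree of $\ell_1$ length at most $1/3$, such that the following holds. For every polynomial $f$ on $\mathbb R^m$, every $A\ge1$, and every $\omega\in\mathbb R^m$ with $\|\omega\|_2\le A$,
$$|f(\omega)|\le(96AB^3)^j\max_{Z_j}|f|\;+\;2^{m-j}\sup_{\zeta\in\mathbb C^m,\ \|\zeta\|_2\le7A}|f(\zeta)|.$$
If $\deg f\le j$, the second term can be omitted.

One cluster suffices when $d\le6^m$. For larger $d$ we place a cluster at each point of an $r$-net. For fixed $m$, the tour then has length about $r^{1-m}$, and errors are amplified by $e^{O(dr)}$. Since time is exponential in length, the two costs balance at $r\approx d^{-1/m}$.

**Theorem 2 (Short Norming Tours).** There are points $x_1,\dots,x_S\in D$ such that, with absolute implied constants,
$$S\le e^{O(\Phi)},\qquad\sum_a\|x_{a+1}-x_a\|_\infty=O(\Phi/n),$$
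and every $g\in\mathcal P_d$ satisfies $\|g\|_D\le e^{O(\Phi)}\max_a|g(x_a)|$.

Both statements are proved in Appendix B.

## 4 Learning Adaptive Agents

The algorithm follows a deterministic schedule of target distributions $p_1,p_2,\dots$, whose running average visits the points of Theorem 2. It explores at a constant rate and corrects the resulting drift as it goes. This interleaving gives the $\epsilon^{-2}$ dependence.

**Algorithm 1 (Tour Learning).** Input: a degree $d$ and a window length $w$.

1. Take $x_1,\dots,x_S$ from Theorem 2 for degree $2d$.
2. Run `Track`$(x_1)$ for $w$ rounds.
3. For $a=1,\dots,S$:
   - Run `Track`$(x_a)$ for $w$ rounds, and apply `Estimate` to those rounds.
   - If $a<S$, let $t$ be the elapsed time and $h=\lceil4nt\|x_{a+1}-x_a\|_\infty\rceil$. If $h>0$, run `Track`$\big(x_{a+1}+\frac th(x_{a+1}-x_a)\big)$ for $h$ rounds.
4. Return the relative scores of the model found by `Fit`.

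**Theorem 3 (Guarantee for Algorithm 1).** There is a constant $C$ with the following property. Suppose $\max_i\|M_i-f^*_i\|\le\eta$ for some $f^*\in\mathcal M_d$, and $w\ge e^{C\Phi}$. Algorithm 1 uses at most $we^{C\Phi}$ rounds. With probability at least $2/3$, its error is at most
$$e^{C\Phi}(w^{-1/2}+\eta)\ \text{ on }D,\qquad e^{C(\Phi+d)}(w^{-1/2}+\eta)\ \text{ on }\Delta.$$

### 4.1 Subroutines

**`Track`$(p)$:**
- Set $p_{t+1}=p$. With probability $\sigma=1/(4k)$, *explore* by showing a uniformly random menu. Otherwise show the $k$ items with the largest entries of the deficit vector $q_t=\sum_{s\le t}(p_s-e_{i_s})$.

**`Estimate`:**
- For each $i\ge2$, consider the exploration rounds whose menu contains both $1$ and $i$. Let $J$ and $J'$ count the selections of $i$ and of $1$ in those rounds. Set $\hat R_{a,i}=J/J'$, clipped to $[\lambda,1/\lambda]$. If $J'=0$, use the value $1$.

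**`Fit`:**
- Minimize the convex function $\max_{a,\,i\ge2}|f_i(x_a)-\hat R_{a,i}f_1(x_a)|$ over $f\in\mathcal M_d$.

Tracking requires no knowledge of the model.

**Lemma 4.** If all targets have entries in $[1/(2n),\,7\kappa/8]$, then $\mathbb E\|q_t\|_2^2\le2t$ for every preference model.

### 4.2 Optimal Learning Times

**Theorem 4 (Polynomial Models).** We have
$$T^*(\mathcal M_d,\Delta,\epsilon)=\epsilon^{-2}\exp\Theta(d+\Phi).$$
For every diversified region $\Omega$, with constants that may also depend on $n$ and $\Omega$,
$$T^*(\mathcal M_d,\Omega,\epsilon)=\epsilon^{-2}\exp\Theta\big(d^{(n-2)/(n-1)}\big).$$

For comparison, suppose memory could be set at will. The Fekete points of $\mathcal P_{2d}$ form a set of $N_{2d}\le N_d^2$ points that amplifies errors by at most $N_{2d}$ (see the proof of [6, Proposition 2.2]). Applying `Estimate` and `Fit` there would take $\epsilon^{-2}N_d^{O(1)}$ rounds.

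Local learning cannot attain the second bound. If a closed query ball misses a point $x\in\Omega$, then $g(v)=3\epsilon(1-\|v-x\|_2^2/2)^{\lfloor d/2\rfloor}$ equals $3\epsilon$ at $x$ and is $O(\epsilon e^{-cd})$ on the ball. Distinguishing $M^g$ from $M^0$ there requires exponentially accurate queries.

### 4.3 Beyond Local Learnability

For $0<\gamma\le1$, let $\mathcal A_\gamma$ contain the preference models $M$ such that, for every $d\ge1$, some $f\in\mathcal M_d$ has $\max_i\|M_i-f_i\|\le\exp(-d^\gamma)$.

**Theorem 5 (Smoothness Threshold).** Fix $n$, $\gamma$ and a diversified region $\Omega$, and let $\gamma^*=(n-2)/(n-1)$. With constants depending on these choices, the following hold as $\epsilon\to0$.

(a) If $\gamma>\gamma^*$, then $T^*(\mathcal A_\gamma,\Omega,\epsilon)=\epsilon^{-2}\exp\Theta\big((\log\frac1\epsilon)^{\gamma^*/\gamma}\big)=\epsilon^{-2-o(1)}$.

(b) If $\gamma<\gamma^*$, then $T^*(\mathcal A_\gamma,\Omega,\epsilon)$ grows faster than every power of $1/\epsilon$.

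(c) If $\gamma<1$, then for every sufficiently small ball, two models in $\mathcal A_\gamma$ agree on the ball and have different relative scores on $\Omega$.

For $\gamma^*<\gamma<1$, even exact local queries fail to determine the model on $\Omega$, yet it can be learned there at nearly the parametric rate. The proofs for this section are in Appendix C.

## 5 Conclusion and Future Work

Under uniform memory, learning time is governed by a balance between the length of the memory path and the logarithm of the error amplification from that path. We have determined this balance for polynomial models, up to constants in the exponent.

Those constants remain open, as does the critical case $\gamma=\gamma^*$. Our lower bound for diversified regions also leaves the dependence on $n$ undetermined. Finally, it would be useful to know how the learning time falls when several Agents share one preference model.

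## A Omitted Proofs for Section 2

### A.1 Lifting Polynomials to the Sphere

For $g\in\mathcal P_d$, define
$$G(y)=\|y\|_2^{2d}\,g(\pi(y)),\qquad\pi(y)=(y_1^2,\dots,y_n^2)/\|y\|_2^2.$$
This is a homogeneous polynomial of degree $2d$ whose maximum modulus on the unit sphere is $\|g\|$.

We say that $g$ *vanishes to order $j$* at $x$ if its derivatives of order less than $j$ along the affine hull of $\Delta$ vanish there. This imposes $N_{j-1}$ linear conditions. The following estimates are standard.

**Lemma 5.** Let $g\in\mathcal P_d$ and $v\in\Delta$.

(i) If $g$ vanishes to order $j\ge1$ at $x\in\Delta$, then $|g(v)|\le(2ed\operatorname{arc}(x,v)/j)^j\|g\|$.

(ii) If $x\in D$, then $|g(v)-g(x)|\le5d\sqrt n\,\|v-x\|_2\|g\|$.

(iii) For $z\in\mathbb C^n$, $|G(z)|\le(\|\operatorname{Re}z\|_2+\|\operatorname{Im}z\|_2)^{2d}\|g\|$.

*Proof.* On a great circle, $G$ is a trigonometric polynomial of degree at most $2d$. Bernstein's inequality [9] bounds its $j$th derivative by $(2d)^j\|g\|$. Taylor's theorem and $j!\ge(j/e)^j$ give (i). The first derivative bound gives (ii), since
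$$\operatorname{arc}(x,v)\le\tfrac\pi2\|\sqrt v-\sqrt x\|_2\le\tfrac\pi2\sqrt{2n}\,\|v-x\|_2.$$

For (iii), choose real orthonormal vectors $y,y'$ whose span contains $\operatorname{Re}z$ and $\operatorname{Im}z$. Write $G(\alpha y+\beta y')=F(\alpha+\mathrm i\beta,\alpha-\mathrm i\beta)$, with $F$ homogeneous of degree $2d$. We have $|F(e^{\mathrm i\phi},e^{-\mathrm i\phi})|\le\|g\|$, so homogeneity gives $|F|\le\|g\|$ on the torus. The maximum principle extends this to the bidisc. Finally, the coordinates $(\alpha,\beta)$ of $z$ satisfy $|\alpha\pm\mathrm i\beta|\le\|\operatorname{Re}z\|_2+\|\operatorname{Im}z\|_2$. ∎

### A.2 Proof of Lemma 1

Let $y_t=\sqrt{v_t}$. Coordinatewise, $y_{t+1}\ge\sqrt{t/(t+1)}\,y_t$. Since $\|y_t\|_1\le\sqrt n$, the coordinates that decrease in one step lose at most $\frac{\sqrt n}2\log\frac{t+1}t$ in total. Hence
$$\|y_{t+1}-y_t\|_1\le\|y_{t+1}\|_1-\|y_t\|_1+\sqrt n\log\tfrac{t+1}t.$$
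Sum over $t$ and use $\operatorname{arc}(v_t,v_{t+1})\le2\|y_{t+1}-y_t\|_1$. ∎

### A.3 Proof of Lemma 2

For an integer $1\le j\le d$, put
$$Q=\frac{N_d}{N_{j-1}},\qquad r=\frac{6\sqrt n(1+\Phi)}Q,\qquad b=\frac{2edr}j.$$
Suppose $b\le1$, which implies $r\le1$. Make $x_1$ an *anchor*. Scan the sequence, making a point an anchor whenever its distance from the previous anchor exceeds $r$. There are at most
$$1+2\sqrt n(1+\Phi)/r\le Q/2$$
anchors. Let $V$ consist of the polynomials vanishing to order $j$ at all of them. Its codimension is at most $N_{j-1}Q/2=N_d/2$. By Lemma 5(i), $|g(x_a)|\le b^j\|g\|$ for all $g\in V$ and all $a$.

It remains to choose $j$ so that $b^j\le e^{-c_1\Phi}$. Fix an absolute constant $K\ge1$ such that $24e\,m\sqrt n\,2^mK^{1-m}\le e^{-m}$ for all $m\ge4$.

*Case 1: $d<(Km)^2$.* Take $j=\lceil d/2\rceil$ and write $L=L(d)$. The product $Q=\prod_{i=j}^d(1+m/i)$ has at least $d/2$ factors, each at least $1+m/d$. Thus $Q\ge e^{L/2}$ and $Q\ge1+m/2\ge n/2$. Taking the geometric mean gives $Q\ge\sqrt{n/2}\,e^{L/4}$, so
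$$b\le93(1+\Phi)e^{-L/4}.$$
By (1), $d\le4K^2L^2$, and therefore $C_1\le\Phi\le4K^2L^3$. If $C_1$ is large enough, then $L$ is large enough that $b\le e^{-L/8}$. It follows that $b^j\le e^{-dL/16}\le e^{-\Phi/16}$.

*Case 2: $d\ge(Km)^2$.* Take $j=\lfloor d^{1-1/m}/K\rfloor\ge m$, and let $h=d/j\ge Kd^{1/m}$. Then
$$Q=\prod_{i=1}^m\frac{d+i}{j-1+i}\ge(h/2)^m.$$
Using $1+\Phi\le2md^{1-1/m}$, we get
$$b\le24e\,m\sqrt n\,2^m\,d^{1-1/m}h^{1-m}\le e^{-m}.$$
Since $j\ge d^{1-1/m}/(2K)$ and $L(d)\le m$, we conclude that $b^j\le e^{-\Phi/(2K)}$. ∎

### A.4 From Hidden Subspaces to Estimation Error

Let $\tau=\epsilon^{-2}/20000$.

**Lemma 6.** Let $\mathcal X\subseteq\mathcal P_d$ be a subspace of dimension $N\ge1$ on which $\|g\|_\Omega=\|g\|$. Suppose that for every sequence of $T$ selections there is a subspace $V\subseteq\mathcal X$, of dimension at least $N/2$, with
$$\sum_{t=1}^Tg(v_t)^2\le2\tau\|g\|^2\qquad(g\in V).$$
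Then $T^*(\mathcal H_{d,\epsilon},\Omega,\epsilon)>T$.

*Proof.* Let $\mathcal B=\{f\in\mathcal X:\|f\|\le32\epsilon\}$, and draw $f$ uniformly from $\mathcal B$. By conditioning on the random seed, it suffices to bound the average success probability $P$ of a deterministic algorithm on $M^f$.

For a transcript $H$, let $\ell_H(f)$ be its probability under $M^f$. Let $E_H\subseteq\mathcal B$ contain those $f$ for which the output on $H$ is $\epsilon$-accurate. This set has diameter at most $2\epsilon$.

Each selection probability has the form $(1+\alpha z)/(k+\alpha'z)$, where $z=f(v_t)$ and $\alpha,\alpha'\in\{-1,0,1\}$. For $|z|\le1/2$, its logarithm has second derivative at least $-4$. Let $V$ be the subspace associated with $H$. For $f\in\mathcal B$ and $g\in V\cap\mathcal B$, the AM–GM inequality gives
$$\frac{\ell_H(f+g)+\ell_H(f-g)}2\ge\ell_H(f)\,e^{-2\sum_tg(v_t)^2}\ge e^{-1/4}\ell_H(f).\tag{2}$$

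Choose a maximal set $\Gamma\subset V\cap\mathcal B$ with pairwise distances greater than $2\epsilon$. Comparing volumes in $V$ gives $|\Gamma|\ge16^{\dim V}\ge4^N$. The sets $E_H+g$, for $g\in\Gamma$, are disjoint subsets of $2\mathcal B$. The same is true of the sets $E_H-g$. Integrating (2) over $E_H$ and summing over $\Gamma$ yields
$$\int_{2\mathcal B}\ell_H\ge4^Ne^{-1/4}\int_{E_H}\ell_H.$$
Now sum over $H$. The left side becomes $2^N\operatorname{vol}(\mathcal B)$, and the right side becomes $4^Ne^{-1/4}P\operatorname{vol}(\mathcal B)$. Hence $P\le2^{-N}e^{1/4}<2/3$. ∎

Taking $V=\mathcal X$ to be the constant functions shows that $T^*>2\tau$ for every nonempty $\Omega$.

### A.5 Proof of Theorem 1

**(a)** Suppose $\Phi\ge C_1$ and $T\le\tau e^{c_1\Phi}$, and let $s=\lceil\tau\rceil$. By Lemma 1, the points $v_s,\dots,v_T$, if there are any, satisfy the hypothesis of Lemma 2. On the resulting subspace,
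$$\sum_{t=1}^Tg(v_t)^2\le(\tau+Te^{-2c_1\Phi})\|g\|^2\le2\tau\|g\|^2.\tag{3}$$
Lemma 6 with $\mathcal X=\mathcal P_d$ gives $T^*>\tau e^{c_1\Phi}$. If $\Phi<C_1$, the bound $T^*>2\tau$ gives the same conclusion up to an absolute factor.

For the term $d$, compare $M^0$ with $M^g$, where $g(x)=3\epsilon x_2^d$. Their relative scores differ by $3\epsilon$ at a vertex. A learner therefore distinguishes them with error at most $1/3$. By Pinsker's inequality, the transcript laws satisfy $\mathrm{KL}(\mathbb P_0\|\mathbb P_g)\ge2/9$.

A round at memory vector $v$ contributes at most $2g(v)^2/k\le g(v)^2$ to this divergence, because $z-z^2\le\log(1+z)\le z$ for $|z|\le1/2$. Under $M^0$, item 2 is selected with conditional probability at most $1/2$ in each round. Hoeffding's inequality gives $\mathbb P_0(v_{t,2}\ge3/4)\le e^{-t/8}$. Thus
$$2/9\le9\epsilon^2\big(8+T(9/16)^d\big),$$
and $T\ge\epsilon^{-2}(16/9)^d/50$. The geometric mean of the two lower bounds proves (a).

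**(b)** We construct a polynomial map $\Psi:\Delta\to\Delta$ with $\Psi(\Omega)=\Delta$. Choose affine coordinates $x\in\mathbb R^m$, centered at an interior point of $\Omega$, such that $\|x\|_2\le1/2$ on $\Delta$. Choose an integer $q$ such that $\Omega$ contains the ball $\|x\|_2\le\sin(\pi/(2q))$. With $\phi=\arcsin\|x\|_2$, set
$$Y(x)=\Big(\frac{\sin q\phi}{\|x\|_2}\,x,\ \cos q\phi\Big),\qquad\Psi=(Y_1^2,\dots,Y_n^2).$$
The map $Y$ is smooth, takes values in the unit sphere, and sends that ball onto a closed hemisphere. Hence $\Psi(\Omega)=\Psi(\Delta)=\Delta$. Also, $\sin^2q\phi$ is a polynomial of degree $q$ in $\|x\|_2^2$ with no constant term. Thus $\Psi$ is a polynomial map of degree at most $2q$.

Let $d'=\lfloor d/(2q)\rfloor$. If $d'=0$ or $\Phi(d')<C_1$, then $d$ is bounded in terms of $q$, and $T^*>2\tau$ suffices. Otherwise take $\mathcal X=\{g\circ\Psi:g\in\mathcal P_{d'}\}\subseteq\mathcal P_d$. It has dimension $N_{d'}$, and $\|g\circ\Psi\|_\Omega=\|g\circ\Psi\|=\|g\|$.

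The map $Y$ is Lipschitz and $\|v_{t+1}-v_t\|_2\le\sqrt2/(t+1)$. Hence $\Psi(v_s),\dots,\Psi(v_T)$ has length at most $C'\log(T/s)$ in the metric $\operatorname{arc}$, for some $C'=C'(n,\Omega)$. If $T\le\tau\exp(\min(c_1,1/C')\Phi(d'))$, then Lemma 2 applies to this sequence in degree $d'$. The calculation (3) and Lemma 6 give $T^*>T$. Finally, $\Phi(d')\ge(d/(4q))^{1-1/m}$. ∎

## B Omitted Proofs for Section 3

### B.1 Proof of Lemma 3

Since $B\ge m+1$, we have $N_j\le(m+1)^j\le B^j$. Let $\theta=1/(4B)$. For an integer $b\ge0$ with binary expansion $b=\sum_lb_l2^l$, set
$$\xi_b=\sum_{l\ge0}b_l\theta^{l+1}\in[0,1/(3B)].$$
Define $Z_j=\{(\xi_{\alpha_1},\dots,\xi_{\alpha_m}):\alpha\in\mathbb Z_{\ge0}^m,\ |\alpha|\le j\}$, where $|\alpha|=\sum_i\alpha_i$.

*The tree.* If the largest entry of $\alpha\ne0$ lies in $[2^l,2^{l+1})$, join $\alpha$ to the index obtained by clearing bit $l$ of that entry. This edge has length $\theta^{l+1}$. At most $\min(N_j,2^{(l+1)m})\le B^{l+1}$ indices have this value of $l$. The total length is at most $\sum_l4^{-(l+1)}=1/3$.

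*The expansion.* Let $[\alpha]f$ be the mixed divided difference of $f$ with nodes $\xi_0,\dots,\xi_{\alpha_i}$ in variable $i$. Newton's formula in each variable gives the finite sum
$$f(\omega)=\sum_\alpha[\alpha]f\cdot\prod_{i=1}^m\prod_{b<\alpha_i}(\omega_i-\xi_b).\tag{4}$$

*Terms with $|\alpha|\le j$.* Let $\nu$ denote the 2-adic valuation. Distinct integers $b,c$ first differ in bit $\nu(b-c)$, so $|\xi_b-\xi_c|\ge\frac23\theta^{\nu(b-c)+1}$. For $0\le b\le a$,
$$\sum_{0\le c\le a,\ c\ne b}\nu(b-c)=\nu(b!)+\nu((a-b)!)\le a.$$
The divided difference on $\xi_0,\dots,\xi_a$ has weights $\prod_{c\ne b}(\xi_b-\xi_c)^{-1}$. Their absolute values therefore sum to at most
$$(a+1)(3/2)^a\theta^{-2a}\le(48B^2)^a.$$
All nodes used by $[\alpha]f$ belong to $Z_j$, so $|[\alpha]f|\le(48B^2)^{|\alpha|}\max_{Z_j}|f|$. Each factor $|\omega_i-\xi_b|$ is at most $2A$. These $N_j$ terms contribute at most $(96AB^3)^j\max_{Z_j}|f|$.

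*Terms with $|\alpha|>j$.* These vanish if $\deg f\le j$. In general, the Hermite–Genocchi formula expresses $[\alpha]f$ as an average of $\partial^\alpha f/\alpha!$ over points of $[0,1/(3B)]^m$. At each such point, apply Cauchy's estimate on the polydisc with radii $4(|\omega_i|+1/m)$. Every point of this polydisc has norm at most
$$\tfrac1{3\sqrt m}+4A+\tfrac4{\sqrt m}\le7A.$$
Since $|\omega_i-\xi_b|\le|\omega_i|+1/m$, the term indexed by $\alpha$ in (4) is at most $4^{-|\alpha|}$ times the supremum in the lemma. There are at most $2^{m+l}$ indices with $|\alpha|=l$, and $\sum_{l>j}2^{m+l}4^{-l}=2^{m-j}$. ∎

### B.2 Proof of Theorem 2

It suffices to prove the statement with $\Delta$ in place of $D$ and then apply the contraction $x\mapsto(1-\rho)u+\rho x$. It also suffices to bound the length of a spanning tree, since a depth-first ordering at most doubles it.

*Case 1: $d\le6^m$.* Map $Z_d$ into $\Delta$ by
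$$x(z)=\Big(\frac{z_1}n,\dots,\frac{z_m}n,\ 1-\sum_i\frac{z_i}n\Big).$$
The image of the tree has $\ell_\infty$ length at most $1/(3n)$. Every point of $\Delta$ equals $x(\omega)$ for some $\|\omega\|_2\le n$. Lemma 3 with $j=d$ gives
$$\|g\|\le(96nB^3)^d\max_{z\in Z_d}|g(x(z))|.$$
We have $\log B\le3L(d)$. For $d\le m$ this follows from (1) and $N_d\le(e(1+m/d))^d$. For $d>m$ it follows from (1) and $B\le2^m$. Since $dL(d)=d^{1/m}\Phi\le6\Phi$, both the displayed factor and the number of points are $e^{O(\Phi)}$.

*Case 2: $d>6^m$.* Set $r=6d^{-1/m}<1$ and $j=\lceil60dr\rceil+m+1$. Since $dr\ge m$ and $L(d)\ge m/2$, we have $mj=O(\Phi)$.

Let $\mathcal Y$ be a maximal subset of the unit sphere in $\mathbb R^n$ with pairwise Euclidean distances greater than $r$. Balls of radius $r/2$ around its points are disjoint and lie in the shell between radii $1-r/2$ and $1+r/2$. Thus
$$|\mathcal Y|\le(2/r+1)^n-(2/r-1)^n\le2n(3/r)^m.$$
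For each $y\in\mathcal Y$, choose a linear isometry $U_y:\mathbb R^m\to y^\perp$. Our points are $\pi(y+rU_yz)$, for $y\in\mathcal Y$ and $z\in Z_j$. There are at most $2nd\cdot2^{mj}=e^{O(\Phi)}$ of them.

The sphere is connected and is covered by the closed $r$-balls around $\mathcal Y$. Hence $\mathcal Y$ has a spanning tree with edges of length at most $2r$. Attach the scaled tree of $Z_j$ at each vertex. On $\{\|y\|_2\ge1\}$, the map $\pi$ is 2-Lipschitz from $\ell_2$ to $\ell_\infty$. The image tree has length at most
$$5r|\mathcal Y|\le30n\,2^{1-m}d^{1-1/m}=O(\Phi/n).$$

Now choose a unit vector $y^*$ with $|G(y^*)|=\|g\|$, and a point $y\in\mathcal Y$ within distance $r$ of it. Put $f(\zeta)=G(y+rU_y\zeta)$. We have three estimates.

- Since $\langle y,y^*\rangle\ge1/2$, we can write $y^*/\langle y,y^*\rangle=y+rU_y\omega$ with $\|\omega\|_2\le2$. By homogeneity, $|f(\omega)|\ge\|g\|$.
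- By Lemma 5(iii), $|f(\zeta)|\le(1+20r)^{2d}\|g\|\le e^{40dr}\|g\|$ for complex $\zeta$ with $\|\zeta\|_2\le14$.
- For $z\in Z_j$, $|f(z)|\le(1+r^2)^d\max_a|g(x_a)|\le e^{dr}\max_a|g(x_a)|$.

Our choice of $j$ ensures $2^{m-j}e^{40dr}\le1/2$. Lemma 3 with $A=2$ now gives
$$\|g\|\le(192\cdot8^m)^je^{dr}\max_a|g(x_a)|+\tfrac12\|g\|.$$
Rearranging and using $mj=O(\Phi)$ completes the proof. ∎

## C Omitted Proofs for Section 4

### C.1 Proof of Lemma 4

Condition on the history. Let $P$ and $P'$ be the selection distributions under the greedy menu and the random menu. Since $\sigma P'_i\le\sigma k/n=1/(4n)$ and $\sigma\le1/8$, the vector
$$p'=(p_{t+1}-\sigma P')/(1-\sigma)$$
is a distribution with entries at most $\kappa$.

Order the items by decreasing deficit. For $l<k$, the first $l$ items have mass at least $l\kappa$ under $P$ and at most $l\kappa$ under $p'$. For $l\ge k$, they have mass one under $P$. Summation by parts gives $\langle q_t,p'-P\rangle\le0$. Therefore
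$$\mathbb E\big[\|q_{t+1}\|_2^2\mid\text{history}\big]\le\|q_t\|_2^2+2(1-\sigma)\langle q_t,p'-P\rangle+2\le\|q_t\|_2^2+2.\qquad∎$$

### C.2 Proof of Theorem 3

Since $\Phi(2d)\le4\Phi(d)$, all bounds from Theorem 2 hold with $\Phi=\Phi(d)$.

*The schedule.* Each target sums to one and is within $1/(4n)$ of $D$ in $\ell_\infty$, so Lemma 4 applies. A move with target $p$ satisfies $tx_a+hp=(t+h)x_{a+1}$. Hence the running average of the targets equals $x_a$ throughout the $a$th estimation window. In that window $t\ge w$, and
$$\mathbb E\|v_t-x_a\|_2=\mathbb E\|q_t\|_2/t\le\sqrt{2/w}.\tag{5}$$
One iteration takes the elapsed time from $t$ to at most $(t+w)(1+4n\|x_{a+1}-x_a\|_\infty)+1$. The total time is at most
$$\big(w+S(w+1)\big)\exp\Big(4n\sum_a\|x_{a+1}-x_a\|_\infty\Big)=we^{O(\Phi)}.$$

*The estimates.* Fix $a$ and $i\ge2$. In a round at memory vector $v_t$, let $\mu_t$ be the conditional probability that $J'$ increases. Then $\sigma\kappa/n^2\le\mu_t\le1$, and $J$ increases with conditional probability $\mu_tR_i(v_t)$. Consequently,
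$$J-R_i(x_a)J'=W+\sum_t\mu_t\big(R_i(v_t)-R_i(x_a)\big),\qquad J'=W'+\sum_t\mu_t,$$
where $W$ and $W'$ are sums of $w$ bounded martingale differences. In particular, $\mathbb E|W|$ and $\mathbb E|W'|$ are $O(\sqrt w)$. Applying Lemma 5(ii) to the scores of $f^*$ and using (5) gives
$$\mathbb E\,|J-R_i(x_a)J'|=O\big(d\sqrt{nw}+\eta w\big).$$

By Markov's inequality and a union bound, with probability at least $2/3$ each of the quantities $|J-R_i(x_a)J'|$ and $|W'|$ is at most $6nS$ times its expectation, for all $a$ and $i$. On this event, $w\ge e^{C\Phi}$ with $C$ large enough implies $J'\ge w\sigma\kappa/(2n^2)$. Since $n,d,S\le e^{O(\Phi)}$,
$$|\hat R_{a,i}-R_i(x_a)|\le e^{O(\Phi)}(w^{-1/2}+\eta)\qquad\text{for all }a,i.$$

*The fit.* On the same event, $f^*$ has objective value at most $\beta=e^{O(\Phi)}(w^{-1/2}+\eta)$ in `Fit`. So does the minimizer $f$, which exists by compactness of $\mathcal M_d$. Let $g=f_if_1^*-f_i^*f_1\in\mathcal P_{2d}$. The identity
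$$g=(f_i-\hat R_{a,i}f_1)f_1^*-(f_i^*-\hat R_{a,i}f_1^*)f_1$$
gives $|g(x_a)|\le2\beta$. Theorem 2 then gives $\|g\|_D\le e^{O(\Phi)}\beta$.

Chebyshev's inequality [9] implies that a univariate polynomial of degree at most $2d$ bounded by $1$ on $[0,\rho]$ is bounded by $(4/\rho)^{2d}$ on $[0,1]$. Applying this along segments from $u$ gives $\|g\|\le(4/\rho)^{2d}\|g\|_D$. Both error bounds now follow from
$$|f_i/f_1-R_i|\le\lambda^{-2}(|g|+2\eta).\qquad∎$$

### C.3 Proof of Theorem 4

Theorem 1 gives the lower bounds. For the upper bounds, apply Theorem 3 with $\eta=0$. Take $w=\lceil\epsilon^{-2}e^{2C(\Phi+d)}\rceil$ for $\Delta$ and $w=\lceil\epsilon^{-2}e^{2C\Phi}\rceil$ for $\Omega\subseteq D$. For fixed $n$, (1) gives $\Phi=\Theta(d^{1-1/m})$. ∎

### C.4 Proof of Theorem 5

*Lower bounds.* Take $d=\lfloor(\log\frac1{32\epsilon})^{1/\gamma}\rfloor$. Every model in $\mathcal H_{d,\epsilon}$ is represented exactly in degrees at least $d$. In smaller degrees, $M^0$ approximates it within $32\epsilon\le\exp(-d^\gamma)$. Thus $\mathcal H_{d,\epsilon}\subset\mathcal A_\gamma$, and Theorem 1(b) gives
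$$T^*\ge c\,\epsilon^{-2}\exp\big(c(\log\tfrac1\epsilon)^{\gamma^*/\gamma}\big).$$
This proves (b) and the lower bound in (a).

*Upper bound.* For $\gamma>\gamma^*$, take $d=\lceil(2\log\frac1\epsilon)^{1/\gamma}\rceil$. Theorem 3 applies with $\eta=\epsilon^2$, and
$$\Phi=O\big((\log\tfrac1\epsilon)^{\gamma^*/\gamma}\big)=o(\log\tfrac1\epsilon).$$
For small $\epsilon$ we have $e^{C\Phi}\eta\le\epsilon/2$. Choosing $w=\lceil4\epsilon^{-2}e^{2C\Phi}\rceil$ proves (a).

*Failure of local learning.* Fix $\gamma<\gamma'<1$. By Ingham's theorem [10], every arc of the circle supports a nonzero real continuous function with Fourier coefficients $O(\exp(-|l|^{\gamma'}))$. Symmetrize such a function and substitute $x_1=\cos\phi$. For any interval $I\subset(0,1)$, this gives a nonzero function $g$ of $x_1$, supported in $I$, whose Chebyshev coefficients decay at the same rate.

After multiplying $g$ by a small constant, all its Chebyshev truncations $g_d$ define models $M^{g_d}\in\mathcal M_d$ and satisfy $\|g-g_d\|\le\exp(-d^\gamma)$. Hence $M^g\in\mathcal A_\gamma$.

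The first coordinates of points in $\Omega$ include an interval. Any sufficiently small ball misses the slab $\{x:x_1\in I\}$ for some subinterval $I$ of it. For that $I$, the models $M^g$ and $M^0$ agree on the ball and have different relative scores on $\Omega$. This proves (c). ∎
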